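# What Context Capacity Buys: The Worst-Case Gain of Label-Blind Retrieval in Linear In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Long price the choice of $k$ in-context examples by its information capacity $\kappa$. They also show that top-$k$ retrieval from $n$ Gaussian examples multiplies the design mass along the query by about $2\log(n/k)$. We determine how much benefit can be guaranteed without Gaussianity.

The setting is Bayesian linear regression with noise variance $\sigma^2$, where the store and the query come from one arbitrary law on the unit ball of $\mathbb R^d$. The retriever knows this law, sees no labels, and is charged the mutual information between its selected indices and the store. Let $d\to\infty$ and $k/d\to\infty$. If $\kappa/k=c$ is fixed and $n/k$ outgrows every power of $d$, the optimal worst-case excess risk is
$$(1+o(1))\,\frac{\sigma^2d}{k\,v},\qquad\text{where } v>1 \text{ solves } v-1-\log v=2c .$$
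A store with $n/k$ polynomial in $d$ comes within any fixed tolerance of this value. The uniform law on the sphere is asymptotically hardest at every $c$.

Store size has a threshold. Along $d=4^j$, some laws allow no asymptotic improvement on $\sigma^2d/k$ when $n/k=o(d)$, whatever the capacity. When $n/k\gg d$ and capacity is unrestricted, every law allows an improvement by a factor $2\sqrt2-o(1)$.

## 1 Introduction

Retrieval makes a prompt more useful and its score less trustworthy. Li and Long [1] quantify the second effect: a pipeline of capacity $\kappa$ can bias a score on $k$ selected examples by order $\sqrt{\kappa/k}$. Their account of the first effect is narrower. It treats one retriever on Gaussian covariates, assumes that a nuisance-leakage term is small, and does not relate the benefit to $\kappa$ [1, Cor. D.29].

*How much accuracy does a given capacity guarantee when the covariate law is arbitrary?*

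A general law may have no Gaussian tail for a retriever to exploit. There are laws under which every example other than the query itself has squared correlation at most $1/d$ with it. We show that these laws are harder than the Gaussian per stored example, but that asymptotically no law is harder per nat.

| Result | Covariates | Resource | Gain |
|---|---|---|---|
| [1, Cor. D.29] | Gaussian | $n/k\to\infty$ | about $2\log(n/k)$, if leakage is small |
| Theorem 4.3 | worst case | $\kappa=ck$, large store | $v(c)$ |
| Theorem 4.4 | worst case, $d=4^j$ | $1\ll n/k\ll d$ | $1$ |
| Theorem 4.4 | worst case, $d=4^j$ | $d^{m-1}\ll n/k\ll d^m$ | between $m$ and $4m^2$ |

Table 1: Gain over the baseline risk $\sigma^2d/k$. Our rows are limits as $d,k/d\to\infty$, for label-blind retrievers that know the covariate law.

**Contributions.** First, we prove a finite-sample risk lower bound for every label-blind retriever of capacity $\kappa$. Second, we show that it is asymptotically the exact worst case over laws on the unit ball. This is the main result, and it rests on a new inequality for exponential square moments of an arbitrary bounded random vector. Third, we locate the store size at which a worst-case gain first appears, and show that the $\log(n/k)$ gain of [1] does not extend to general laws.

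Section 3 fixes the model, Section 4 states the bounds, Section 5 gives the retriever, and Section 6 returns to certification. Appendix B contains the proofs and Appendix C credits their ingredients.

## 2 Related work

**Retrieval and experimental design.** Guo et al. [2] bound the risk of in-context regression under a prescribed retrieval model. Hübotter et al. [3] show that nearest neighbors can be redundant, and select examples by posterior variance instead. Borodow [4] obtains exact worst-case constants for label-blind selection of one subset for least squares. Choosing a design for a single query is Elfving's $c$-optimal design problem [5]. We add an information constraint and average over a query drawn from the law of the store.

**Moments of arbitrary random vectors.** The closest mathematical result is due to Latała and Nayar [6]. For every random vector $X$ in $\mathbb R^d$, nonempty $T\subset\mathbb R^d$ and $p\ge2$,
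$$\Big(\mathbb E\sup_{t\in T}|\langle t,X\rangle|^p\Big)^{1/p}\le2\sqrt{e(d+p)/p}\;\sup_{t\in T}\big(\mathbb E|\langle t,X\rangle|^p\big)^{1/p}.$$
For $p\asymp2+c$, the square of this factor has the order that appears in Theorem 4.2. A bound up to constants cannot identify $v(c)$, or even show a gain at small $c$. Their proof counts dimensions of polynomial spaces, as does Alon's rank bound for perturbed identity matrices [7]. We apply that count to all Hermite degrees at once, which loses nothing to leading order.

**Gaussian extremality.** Zou et al. [8] prove a Gaussian extremal inequality for the correlation between two copies of a law under a mutual-information constraint. Retrieval depends on conditional second moments, and its answer differs. Spending $c$ nats on a Gaussian mean shift gives second moment $1+2c$, whereas $v(c)=1+2c+\log v(c)$.

## 3 Setup

Fix $\sigma,\tau>0$ and a law $P$ on the closed unit ball of $\mathbb R^d$. The query $U$ and the store covariates $X=(x_1,\dots,x_n)$ are i.i.d. from $P$. The labels are $Y_i=\langle\theta,x_i\rangle+\xi_i$, where $\theta\sim N(0,\tau^2I_d)$ and $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of $(U,X)$.

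**Definition 3.1 (Label-blind retriever).** *A label-blind retriever is a kernel from $(U,X)$ to $k$-element sets $\mathcal I\subset[n]$. It may depend on $P,\sigma,\tau$. Its capacity is $\mathrm I(\mathcal I;X\mid U)$.*

A transcript in the sense of [1] contains $\mathcal I$, so its context capacity is at least this large, with or without conditioning on $\theta$.

The frozen learner is the posterior mean, as in [1, §7]. Because selection is label-blind, its expected excess risk is
$$\mathbb E\;U^\top\Big(\tau^{-2}I_d+\sigma^{-2}\sum_{i\in\mathcal I}x_ix_i^\top\Big)^{-1}U. \tag{1}$$

**Definition 3.2 (Worst-case gain).** *Let $R_P(n,k,\kappa)$ be the infimum of (1) over label-blind retrievers of capacity at most $\kappa$. Set*
$$G(n,k,\kappa):=\frac{\sigma^2d/k}{\sup_PR_P(n,k,\kappa)}.$$

For a fixed full-rank $P$, a random context has risk asymptotic to $\sigma^2d/k$. Thus $k$ retrieved examples are guaranteed to be worth $Gk$ examples at that baseline rate.

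Write $\gamma(r):=(r-1-\log r)/2$. For $c>0$, let $v(c)>1$ solve $\gamma(v)=c$. Then $v(c)=1+2\sqrt c+O(c)$ for small $c$, and $v(c)\sim2c$ for large $c$.

## 4 Main bounds

### 4.1 The limit on every retriever

**Theorem 4.1 (Lower bound).** *Let $P$ be uniform on the unit sphere. For all $d$, all $n\ge k$ and all $c>0$,*
$$R_P(n,k,ck)\ge\Big(\tau^{-2}+\frac{k\,v(c)}{\sigma^2d}\Big)^{-1}.$$
*Consequently $G(n,k,ck)\le v(c)+\sigma^2d/(\tau^2k)$.*

The proof is a change of measure to the ghost law of [1]. The harder question is whether another law gives a stronger bound.

### 4.2 Sharpness

**Theorem 4.2 (Upper bound in every dimension).** *For every law $P$ on the unit ball, every $k$ and every $c>0$,*
$$\inf_nR_P(n,k,ck)\le\frac{\sigma^2+\tau^2}{k}\Big(\frac{d+4}{v(c)}+2\Big).$$
*Moreover,*
$$\limsup_{k\to\infty}\;\frac{k}{\sigma^2}\inf_nR_P(n,k,ck)\le\frac{d+4}{v(c)}+2 .$$

On the sphere the last limit is at least $d/v(c)$. Its worst case is therefore determined to within an additive $6$, uniformly in $d$ and $c$. The next theorem obtains the sharp constant uniformly in $P$ and controls the store size.

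**Theorem 4.3 (Exact gain).** *For all $c,\varepsilon>0$ there is an integer $L=L(c,\varepsilon)$ with the following property. If $d\to\infty$, $k/d\to\infty$ and $n\ge kd^L$, then*
$$v(c)-\varepsilon\le\liminf G(n,k,ck)\le\limsup G(n,k,ck)\le v(c).$$
*If moreover $n/k$ outgrows every power of $d$, then $G(n,k,ck)\to v(c)$.*

### 4.3 The store threshold

**Theorem 4.4 (Polynomial stores).** *Fix an integer $m\ge1$, and let $d\to\infty$ and $k/d\to\infty$.*

*(i) If $n/(kd^{m-1})\to\infty$, then*
$$\liminf G(n,k,\infty)\ge g_m:=(4^{m-1}m!)^{1/m}\ge m.$$

*(ii) If $n/(kd^m)\to0$ and $d$ runs through powers of $4$, then*
$$\limsup G(n,k,\infty)\le\begin{cases}1,&m=1,\\4m^2,&m\ge2.\end{cases}$$

Along powers of $4$, the gain therefore tends to exactly $1$ when $1\ll n/k\ll d$. It is asymptotically at least $g_2=2\sqrt2$ as soon as $n/k\gg d$. Part (ii) also shows that the exponent in Theorem 4.3 must grow with the capacity, since it forces $4(L+1)^2\ge v(c)-\varepsilon$.

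## 5 Gibbs retrieval with a re-encoded query

All the upper bounds use one rule. It is a Gibbs rule, like SCAR [1], but its score is the squared similarity to a modified query.

We work in the span of the support of $P$, so that $\Sigma:=\mathbb E\,xx^\top$ is invertible. The proofs use only that this span has dimension at most $d$. For i.i.d. $x_i\sim P$, define
$$F_N(\eta):=\mathbb E\log\frac1N\sum_{i=1}^Ne^{\langle\eta,x_i\rangle^2/2},\qquad F(\eta):=\log\mathbb E\,e^{\langle\eta,x_1\rangle^2/2}.$$

> **Algorithm 1: Gibbs retrieval.**
> **Input:** query $u$, block size $N$, parameter $\beta>0$.
> 1. Let $\eta(u)$ attain $J_\beta(u):=\max_\eta\{\sqrt{2\beta}\,\langle\eta,u\rangle-F_N(\eta)\}$.
> 2. Assign a disjoint block of $N$ store items to each context position.
> 3. Independently in each block, select item $i$ with probability $q_i\propto e^{\langle\eta(u),x_i\rangle^2/2}$.

Lemma B.4 shows that $J_\beta$ equals $\beta$ times a prediction variance plus an information cost. The following inequality bounds it for large $N$.

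**Proposition 5.1 (Exponential square moments).** *For each $d$ there is $D\in[d,d+4]$ such that, for every compactly supported $P$ on $\mathbb R^d$, $U\sim P$ and $r>1$,*
$$\mathbb E\sup_\eta\Big\{\sqrt{\tfrac{r(r-1)}D}\,\langle\eta,U\rangle-F(\eta)\Big\}\le\phi(r)+\frac{(r-1)^2}D,\qquad\phi(r):=r-1-\tfrac12\log r .$$

*Proof idea.* Polynomials of degree at most $m$ form a space of dimension $\binom{d+m}m$. A polynomial that is large at a typical point of $P$ must therefore have a large $L^2(P)$ norm. For Hermite polynomials of a linear form, the Gaussian makes this bound asymptotically tight at every fixed degree. Mehler's formula expresses the square exponential as a positive combination of squared Hermite polynomials, so these tight bounds can be summed.

## 6 Application: quality under a certification budget

For losses in $[0,1]$, Theorem 4.1 of [1] bounds the expected context gap by $\sqrt{\kappa/(2k)}$. A pipeline that keeps this expression below $b$ has capacity at most $2b^2k$. If it is label-blind, our Theorem 4.1 limits its gain on the sphere to $v(2b^2)+o(1)$ when $k\gg d$. The values of $v(2b^2)$ at $b=0.1$, $0.5$ and $1$ are about $1.31$, $3.15$ and $6.94$. Guaranteeing a sevenfold gain therefore makes that gap bound vacuous, whatever the store size.

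The same proof applies to $x_i\sim N(0,I_d)$ and a unit query direction $u$. Since $\kappa\le k\log(en/k)$, it gives
$$\mathbb E\,\frac1k\sum_{i\in\mathcal I}\langle u,x_i\rangle^2\le v\big(\log(en/k)\big)\sim2\log(n/k)\qquad(n/k\to\infty).$$
The alignment in [1, Cor. D.29] is thus asymptotically optimal for Gaussians. By Theorem 4.4(ii), it has no distribution-free counterpart.

## 7 Conclusion

For label-blind retrieval with a known bounded covariate law, $k\gg d\gg1$ and a large store, $k$ examples chosen with $ck$ nats are worth $k\,v(c)$ baseline examples in the worst case. A less favorable law cannot lower this rate. It can force the store to grow polynomially in the dimension before the rate becomes available.

## A Limitations

The upper bounds let the retriever know $P$, and they charge only the indices. A transcript that also records the values of the examples can have larger capacity. The lower bounds do not cover retrievers that read labels.

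The query must follow the law of the store. If the store consists of coordinate vectors and $u=d^{-1/2}(1,\dots,1)$, every context has the same design mass along $u$.

The exact constant requires $k\gg d\gg1$. The exponent $L(c,\varepsilon)$ is not explicit, and Theorem 4.4 leaves a gap between $g_m$ and $4m^2$ for $m\ge2$.

## B Proofs

### B.1 Auxiliary inequalities

Let $B_m:=\binom{d+m}m$, and let $H_m$ be the monic Hermite polynomials for $N(0,1)$. We use their generating function and Mehler's formula [11]:
$$\sum_{m\ge0}\frac{a^mH_m(s)}{m!}=e^{as-a^2/2},\qquad\sum_{m\ge0}\frac{t^mH_m(s)^2}{m!}=\frac{e^{ts^2/(1+t)}}{\sqrt{1-t^2}}\quad(0\le t<1).\tag{2}$$
For $r\ge1$, put $t:=(r-1)/(r+1)$ and $\lambda:=t/(1-t)=(r-1)/2$. For $0\le\ell\le\infty$, put
$$S_\ell(s):=(1-t)\sum_{m\le\ell}\frac{t^m|H_m(s)|}{\sqrt{m!\,B_m}} .$$
This is finite by (2) and the Cauchy–Schwarz inequality.

**Lemma B.1 (Evaluating polynomials).** *Let $P$ have compact support.*

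*(i) There are functions $K_m$ with $\mathbb E_PK_m\le B_m$ such that $p(u)^2\le K_m(u)\,\mathbb E_Pp^2$ for all $u\in\operatorname{supp}P$ and all polynomials $p$ of degree at most $m$.*

*(ii) For i.i.d. $x_0,\dots,x_N\sim P$, there are random variables $0<h_0\le h_1\le\dots\le1$ with $\mathbb Eh_m\le B_m/(N+1)$ such that, simultaneously for all $p$ of degree at most $m$,*
$$(1-h_m)\,p(x_0)^2\le h_m\sum_{i=1}^Np(x_i)^2 .$$

*Proof.* (i) Take $K_m=\sum_jp_j^2$ for an orthonormal basis of these polynomials in $L^2(P)$. The basis has at most $B_m$ elements. Each $p$ equals its expansion on the support by continuity, so Cauchy–Schwarz applies.

(ii) Let $h_m$ be the $(0,0)$ entry of the orthogonal projection onto $\{(p(x_i))_{i=0}^N:\deg p\le m\}$. These spaces are nested and contain the constants. Cauchy–Schwarz gives $p(x_0)^2\le h_m\sum_{i=0}^Np(x_i)^2$. The projection has trace at most $B_m$, and its diagonal entries are exchangeable. □

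**Lemma B.2 (Summing over degrees).** *Let $Q$ be a compactly supported law and let $r>1$. Suppose that, for each $m\le\ell$, every polynomial of degree at most $m$ satisfies $p(u)^2\le K_m\mathbb E_Qp^2$. Put*
$$W(x):=\sqrt{\tfrac r{r-1}}\,\langle\eta,x\rangle,\qquad A:=(1-t)\sum_{m\le\ell}t^mK_m/B_m .$$
*Then $S_\ell(W(u))^2\le A\,r^{-1/2}\,\mathbb E_Qe^{\langle\eta,x\rangle^2/2}$.*

*Proof.* Apply the hypothesis to $H_m\circ W$, and then Cauchy–Schwarz in $m$:
$$S_\ell(W(u))^2\le A\,(1-t)\sum_{m\ge0}\frac{t^m\,\mathbb E_QH_m(W)^2}{m!}.$$
Now use (2), with $t/(1+t)=(r-1)/(2r)$ and $(1-t)/\sqrt{1-t^2}=r^{-1/2}$. □

**Lemma B.3 (Growth of the Hermite series).** *For each $d$ there is $D\in[d,d+4]$ such that, for all $r>1$ and $s\in\mathbb R$,*
$$\log S_\infty(s)\ge\lambda\big(s/\sqrt D-1\big)-2\lambda^2/D .$$

*Proof.* Let $\zeta\ge0$ have density proportional to $e^{-\sqrt d\,\zeta-\zeta^2/2}$, and put $\rho_m:=\mathbb E\zeta^m/\mathbb E\zeta^{m-1}$. These ratios are nondecreasing by Cauchy–Schwarz. Integration by parts gives
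$$m=\rho_m(\sqrt d+\rho_{m+1})\qquad(m\ge1).\tag{3}$$
Hence
$$(m/\rho_m)^2=(\sqrt d+\rho_{m+1})^2\ge d+\rho_m(\sqrt d+\rho_{m+1})=d+m.$$
Multiplying these bounds gives $\mathbb E\zeta^m/m!\le(m!B_m)^{-1/2}$.

Set $D:=\rho_1^{-2}=(\sqrt d+\rho_2)^2$. By (3) at $m=2$ and monotonicity, $\rho_2(\sqrt d+\rho_2)\le2$. It follows that $d\le D\le d+4$ and $\mathbb E\zeta^2=\rho_1\rho_2\le2/D$. Also, (3) at $m=1$ says $\mathbb E(\sqrt d\,\zeta+\zeta^2)=1$.

Expand the generating function at $a=t\zeta$. The moment bound gives absolute convergence and
$$S_\infty(s)\ge(1-t)\,\mathbb E\,e^{ts\zeta-t^2\zeta^2/2}=\mathbb E\exp\big\{\lambda s\zeta-\lambda(\sqrt d\,\zeta+\zeta^2)-\lambda^2\zeta^2\big\}.$$
The equality is the substitution $\zeta\mapsto\zeta/(1-t)$ in the integral. Jensen's inequality finishes the proof. □

### B.2 Proof of Proposition 5.1

Apply Lemma B.2 with $Q=P$, $\ell=\infty$ and the functions of Lemma B.1(i). Then $\mathbb EA(U)\le1$. By Lemma B.3, for almost every $u$ and all $\eta$,
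$$F(\eta)\ge\tfrac12\log r+(r-1)\Big(\frac{W(u)}{\sqrt D}-1\Big)-\frac{(r-1)^2}D-\log A(u).$$
Here $(r-1)W(u)/\sqrt D=\sqrt{r(r-1)/D}\,\langle\eta,u\rangle$, and $A(u)$ does not depend on $\eta$. Rearrange, take the supremum, and use $\mathbb E\log A(U)\le0$. □

### B.3 Proof of Theorem 4.1

For a unit vector $u$ and $\Gamma\succ0$, we have $u^\top\Gamma^{-1}u\ge1/(u^\top\Gamma u)$. By Jensen's inequality, for every law supported on the sphere, the risk (1) is at least
$$\big(\tau^{-2}+\sigma^{-2}\,\mathbb EZ\big)^{-1},\qquad Z:=\sum_{i\in\mathcal I}\langle U,x_i\rangle^2.\tag{4}$$

Let $v=v(c)$ and $a=(v-1)/(2v)$. Write a standard Gaussian vector as $g=\|g\|x$, with $x$ uniform and independent of $\|g\|$. Since $\mathbb E\|g\|^2=d$, Jensen's inequality gives
$$\mathbb Ee^{ad\langle u,x\rangle^2}\le\mathbb Ee^{a\langle u,g\rangle^2}=\sqrt v.$$
Given $U$, apply the Donsker–Varadhan inequality between the law of $(\mathcal I,X)$ and the product of its marginals. Averaging over $U$ yields
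$$ad\,\mathbb EZ\le ck+\tfrac k2\log v=\tfrac k2(v-1).$$
Thus $\mathbb EZ\le kv/d$, and (4) proves the theorem. □

### B.4 Properties of the Gibbs rule

The function $F_N$ is smooth and nonnegative. Its Hessian dominates $\mathbb E\sum_iq_ix_ix_i^\top\succ0$. An average of $N+1$ terms is the mean of its leave-one-out averages, so Jensen's inequality gives
$$\tfrac12\eta^\top\Sigma\eta=F_1\le F_2\le\dots\le F.\tag{5}$$
Hence $\eta(u)$ exists, is unique, and is continuous in $(\beta,u)$.

Let $x^*$ be the covariate selected from one block at query $u$. Define
$$w_u(x):=\frac{\langle\eta(u),x\rangle}{\sqrt{2\beta}},\qquad V(u):=\mathbb E\,w_u(x^*)^2,\qquad C(u):=\mathbb E\,\mathrm{KL}(q\,\|\,\mathrm{Unif}[N]).$$
Below, $\mathbb EV$, $\mathbb EC$ and $\mathbb EJ_\beta$ denote averages over $U\sim P$.

**Lemma B.4 (Variance and cost).** *We have $\mathbb E[w_u(x^*)x^*]=u$, $V(u)=w_u(u)$, and*
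$$F_N(\eta(u))=\beta V(u)-C(u),\qquad J_\beta(u)=\beta V(u)+C(u)\le\beta\,u^\top\Sigma^{-1}u .$$
*In particular, $\mathbb EV\le d$ and $\mathbb EC\le\beta d$. Running the rule on $j$ blocks uses capacity at most $j\,\mathbb EC$.*

*Proof.* The first identity is the condition $\nabla F_N(\eta(u))=\sqrt{2\beta}\,u$. Pairing it with $\eta(u)$ gives the second. The third follows by averaging $\log(Nq_i)$ under $q$ and then over the block. These imply the identity for $J_\beta$, and (5) gives its upper bound.

Mutual information is at most the expected divergence from any fixed reference law. Take the reference that selects uniformly and independently in each block. □

**Lemma B.5 (Rare events).** *Let $2\le M\le N$ be an integer. Let $\mathcal E$ be any event of probability at most $M^{-2}$, on a space carrying $U$. Then*
$$\beta\,\mathbb E[V(U)\mathbf 1_{\mathcal E}]\le(4\beta d+\log M)/M .$$

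*Proof.* The set $\mathcal O:=\{u:u^\top\Sigma^{-1}u>Md\}$ has probability at most $1/M$. Put $\Sigma_{\mathcal O}:=\mathbb E[xx^\top\mathbf 1_{\mathcal O}(x)]$. Considering the events that exactly one of $M$ points lies in $\mathcal O$, we get
$$F_N(\eta)\ge F_M(\eta)\ge\tfrac12\mathbb E\max_{i\le M}\langle\eta,x_i\rangle^2-\log M\ge\frac M{2e}\,\eta^\top\Sigma_{\mathcal O}\eta-\log M.$$
Almost every $u\in\mathcal O$ lies in the range of $\Sigma_{\mathcal O}$. For such $u$,
$$J_\beta(u)\le(e\beta/M)\,u^\top\Sigma_{\mathcal O}^\dagger u+\log M.$$
Thus $\mathbb E[J_\beta\mathbf 1_{\mathcal O}]\le(e\beta d+\log M)/M$. Outside $\mathcal O$ we have $J_\beta\le\beta Md$, which contributes at most $\beta d/M$ on $\mathcal E$. Finally, $\beta V\le J_\beta$. □

**Lemma B.6 (Meeting the budget).** *Let $c>0$, $v=v(c)$, $D\ge d$ and $b,\delta\ge0$. Put $\beta_r:=r(r-1)/(2D)$, and suppose*
$$\mathbb EJ_{\beta_r}\le\phi(r)+b\beta_r+\delta\qquad\text{for all }1<r\le2v.$$
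*Then some $\beta\ge c/D$ has $\mathbb EC\le c$ and $\mathbb EV\le D/v+b+\delta D/c$.*

*Proof.* The cost $\mathbb EC$ is continuous in $r$ and tends to $0$ as $r\downarrow1$.

Suppose it equals $c$ at some $r\le2v$. Then $\beta_r\ge c/D$ by Lemma B.4. The function $s\mapsto\gamma(1/s)$ is convex on $(0,1]$, with derivative $-\beta_rD$ at $1/r$. Hence $\gamma(r)-c\le\beta_rD(1/v-1/r)$. Since $\phi(r)=\beta_rD/r+\gamma(r)$,
$$\beta_r\mathbb EV=\mathbb EJ_{\beta_r}-c\le\beta_r(D/v+b)+\delta .$$
Dividing by $\beta_r$ gives the claim.

Otherwise $\mathbb EC<c$ at $r=2v$. There $\beta_rD=v(2v-1)\ge c$ and $\phi(r)/\beta_r\le2D/r=D/v$, and the claim follows again. □

**Lemma B.7 (From variance to risk).**

*(i) If a Gibbs rule has $\mathbb EC\le c$, then $R_P(kN,k,ck)\le(\sigma^2+\tau^2)\mathbb EV/k$. Moreover, $\limsup_{k\to\infty}kR_P(kN,k,ck)\le\sigma^2\mathbb EV$.*

*(ii) Fix $c\in(0,\infty]$ and $c_0,g>0$. Let $d,k/d,N\to\infty$ with $n\ge kN$. Suppose that eventually every law on the unit ball admits a $\beta\ge c_0/d$ with $\mathbb EC\le c$ and $\mathbb EV\le d/g$. Then $\liminf G(n,k,ck)\ge g$.*

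*Proof.* Keep the first $k_0<k$ store items, which costs no capacity. Let $\hat\theta$ be their posterior mean, and put $\Delta(x):=\mathbb E\langle\theta-\hat\theta,x\rangle^2\le\tau^2$.

Let $x_0\sim P$ be fresh, and put
$$\pi:=x_0^\top\Big(\frac{\sigma^2}{\tau^2}I_d+\sum_{i=1}^{k_0}x_ix_i^\top\Big)^{-1}x_0\le\frac{\tau^2}{\sigma^2}.$$
Then $\pi/(1+\pi)$ is the ridge leverage of $x_0$ among $k_0+1$ exchangeable points. These leverages sum to at most $d$. Therefore
$$\mathbb E_P\Delta=\sigma^2\,\mathbb E\pi\le\frac{(\sigma^2+\tau^2)d}{k_0+1}.\tag{6}$$

Select the other $k-k_0$ examples from fresh blocks, by any common label-blind rule that has weights with $\mathbb E[w_u(x^*)x^*]=u$. Consider the predictor
$$\langle\hat\theta,U\rangle+\frac1{k-k_0}\sum_jw_U(x_j^*)\big(Y_j^*-\langle\hat\theta,x_j^*\rangle\big).$$
Given $(U,\theta,\hat\theta)$, the summands are i.i.d. with mean $\langle\theta-\hat\theta,U\rangle$. Also, $(U,x^*)$ is independent of $(\theta,\hat\theta)$. The posterior mean does at least as well as this predictor, so (1) is at most
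$$\frac1{k-k_0}\,\mathbb E\big[w_U(x^*)^2\big(\sigma^2+\Delta(x^*)\big)\big].\tag{7}$$

(i) Take $k_0=0$ for the first claim. For the second, take $k_0=\lfloor\sqrt k\rfloor$. The weights are bounded and, given $U$, the point $x^*$ has density at most $N$ relative to $P$. The contribution of $\Delta$ to the expectation in (7) therefore tends to zero by (6).

(ii) Take $k_0=\lfloor\sqrt{kd}\rfloor$. Put $\omega(x):=\sqrt{1+\Delta(x)/\sigma^2}$ and $\tilde x:=x/\omega(x)$. The law of $\tilde x$ lies on the unit ball. Run its Gibbs rule on the rescaled items and query, and call the resulting weights and variance $\tilde w$ and $\tilde V$.

The weights $w_u(x):=\omega(u)\tilde w_{\tilde u}(\tilde x)/\omega(x)$ satisfy $\mathbb E[w_u(x^*)x^*]=u$. With them, (7) becomes
$$\frac1{k-k_0}\,\mathbb E\big[(\sigma^2+\Delta(U))\,\tilde V(\tilde U)\big].$$
Fix $\delta>0$ and an integer $M\ge2$. By (6), eventually $\mathbb P(\Delta(U)>\delta)\le M^{-2}$ for all $P$. Lemma B.5 then gives
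$$\mathbb E[\Delta(U)\tilde V(\tilde U)]\le\delta d+\tau^2d\,(4+c_0^{-1}\log M)/M.$$
Since $\delta$ and $M$ are arbitrary, this expectation is $o(d)$ uniformly in $P$. As $k_0=o(k)$, the risk is at most $(1+o(1))\sigma^2d/(gk)$. □

### B.5 Proof of Theorem 4.2

Take $D$ from Proposition 5.1. By (5), the maximizers $\eta(u)$ lie in one compact set for all $N$, all $\|u\|\le1$ and all $\beta\le\beta_{2v(c)}$. The law of large numbers gives $F_N\uparrow F$, and Dini's theorem makes the convergence uniform on that set.

Since $(r-1)^2/D\le2\beta_r$, Proposition 5.1 verifies the hypothesis of Lemma B.6 with $b=2$ and any $\delta>0$, once $N$ is large. Apply Lemma B.7(i) and let $\delta\downarrow0$. □

### B.6 Proof of Theorem 4.3

Theorem 4.1 gives the upper bound on $G$. For the lower bound, put $D=d$ and $r_1=2v(c)$. We claim that for each $\delta>0$ there is $\ell$ such that, for $N=d^{\ell+1}$ and all large $d$,
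$$\mathbb EJ_{\beta_r}\le\phi(r)+\delta\qquad\text{for all }P\text{ and all }1<r\le r_1.\tag{8}$$
Lemmas B.6 and B.7(ii) then give $\liminf G\ge(1/v(c)+\delta/c)^{-1}$. For small $\delta$, this proves the theorem with $L=\ell+1$.

**Truncating the series.** Fix an integer $M\ge2$ and put $z_1:=2r_1M^2$. For $z\ge0$, the series $(1-t)\sum_m(tz)^m$ either diverges or equals $1/(1-\lambda(z-1))$. In both cases it is at least $e^{\lambda(z-1)}$.

Its partial sums are continuous and increase with the degree. By compactness, the partial sum of some degree $\ell$ strictly exceeds $e^{\lambda(z-1)-1/M}$ for all $(r,z)\in[1,r_1]\times[0,z_1]$. For fixed $m$, we have $H_m(z\sqrt d)/\sqrt{m!B_m}\to z^m$ uniformly on $[0,z_1]$. So, for large $d$,
$$\log S_\ell(z\sqrt d)\ge\lambda(z-1)-1/M\qquad\text{on }[1,r_1]\times[0,z_1].\tag{9}$$

**The good event.** Let $x_0=U$, and let $x_1,\dots,x_N$ be a block. With $\eta=\eta(U)$ and $W$ as in Lemma B.2, put
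$$z:=\frac{W(U)}{\sqrt d}=\frac{rV(U)}d,\qquad\hat F:=\log\frac1N\sum_{i=1}^Ne^{\langle\eta,x_i\rangle^2/2}\ge0 .$$
Then $z\ge0$, $\mathbb Ez\le r_1$, and $\mathbb EJ_{\beta_r}=\mathbb E[(r-1)z-\hat F]$.

Take $h_m$ from Lemma B.1(ii), and let $\mathcal G:=\{z\le z_1,\ h_\ell\le1/M\}$. For large $d$, Markov's inequality gives
$$\mathbb P(\mathcal G^c)\le\frac1{2M^2}+\frac{MB_\ell}N\le M^{-2}.$$

On $\mathcal G$, Lemma B.2 applies to the empirical law of the block with $K_m=Nh_m/(1-1/M)$. Together with (9), it gives
$$(r-1)z-\hat F\le\phi(r)+2/M+\log A\qquad\text{on }\mathcal G.$$
Here $\mathbb EA\le M/(M-1)$. Using $\log A\le A-1$,
$$\mathbb E[\mathbf 1_{\mathcal G}\log A]\le\frac1{M-1}+\frac1{M^2}.$$

**The remaining event.** On $\mathcal G^c$, use $(r-1)z-\hat F\le2\beta_rV(U)$. By Lemma B.5, this event contributes at most $(4r_1^2+2\log M)/M$.

Since $\phi(r)\ge0$ and every error term tends to zero as $M\to\infty$, a large enough $M$ proves (8). □

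### B.7 Proof of Theorem 4.4

**Part (i).** Take $N=\lfloor n/k\rfloor$ and $\beta=\log N$, and fix $\varepsilon\in(0,1/2)$. All estimates below are uniform in $P$.

We have $F_N(\eta(u))\ge\beta\,\mathbb E\max_{i\le N}w_u(x_i)^2-\log N$, while Lemma B.4 gives $F_N(\eta(u))\le\beta V(u)$. Hence $\mathbb E\max_{i\le N}w_u(x_i)^2\le V(u)+1$. The linear form $f_u:=w_u/\sqrt{(1+\varepsilon)(V(u)+1)}$ therefore satisfies
$$\mathbb E\max_{i\le N}f_u(x_i)^2\le\frac1{1+\varepsilon},\qquad V(u)\le1+(1+\varepsilon)f_u(u)^2.\tag{10}$$
By Markov's inequality, all $N$ values $f_u(x_i)^2$ are at most $1$ with probability at least $\varepsilon/(1+\varepsilon)$. Considering the events that exactly one exceeds $1$, we deduce from (10) that
$$\mathbb E_P\big[f_u^2\,\mathbf 1\{f_u^2>1\}\big]\le1/(\varepsilon N).$$

For the analysis only, draw $N':=dN$ fresh points $x_i$, and put $x_0=U$. Then $N'/d^m\to\infty$. Let
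$$\Xi:=\sum_{i=1}^{N'}f_U(x_i)^2\,\mathbf 1\{f_U(x_i)^2>1\},\qquad\text{so that }\mathbb E\Xi\le d/\varepsilon.$$
Take $h_m$ from Lemma B.1(ii) for these points. The event $\mathcal G:=\{h_m\le\varepsilon,\ (4\Xi)^m\le\varepsilon N'\}$ has probability $1-o(1)$.

The Chebyshev polynomial $T_m$ satisfies $T_m^2\le1$ on $[-1,1]$, and
$$4^{m-1}(s^2-1)^m\le T_m(s)^2\le(4s^2)^m\qquad(|s|\ge1).$$
Thus $\sum_{i=1}^{N'}T_m(f_U(x_i))^2\le N'+(4\Xi)^m$. On $\mathcal G$, Lemma B.1(ii) applied to $T_m\circ f_U$ now gives
$$f_U(U)^2\le1+\Big(\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{N'h_m}{4^{m-1}}\Big)^{1/m}.$$
By Jensen's inequality, $\mathbb E(N'h_m)^{1/m}\le B_m^{1/m}=(1+o(1))\,d/(m!)^{1/m}$. Combining these bounds with (10),
$$\mathbb E[V\mathbf 1_{\mathcal G}]\le(1+O(\varepsilon)+o(1))\,d/g_m .$$
Lemma B.5 gives $\mathbb E[V\mathbf 1_{\mathcal G^c}]=o(d)$. Apply Lemma B.7(ii) with $c=\infty$, and let $\varepsilon\downarrow0$. The inequality $g_m\ge m$ follows from $m!\ge e(m/e)^m$.

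**Part (ii).** Let $P$ be uniform on $s$ unit vectors whose pairwise squared inner products are at most $b/d$. The store contains $n/s$ copies of the query in expectation. Every retriever therefore has $\mathbb EZ\le kb/d+n/s$, and (4) gives
$$G(n,k,\infty)\le\frac{\sigma^2d}{\tau^2k}+b+\frac{nd}{ks}.\tag{11}$$

For $m=1$, use the Kerdock construction [9]. When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$. Their union has $b=1$ and $s>d^2/2$.

For $m\ge2$, consider the $d^{m+1}$ polynomials $f(z)=\sum_{i=0}^ma_iz^{2i+1}$ over $\mathbb F_d$. Associate with $f$ the unit vector $d^{-1/2}\big((-1)^{\operatorname{Tr}f(z)}\big)_{z\in\mathbb F_d}$. Weil's bound [10, Thm. 5.38] says that a polynomial $f$ of odd degree $j$ over $\mathbb F_d$ satisfies
$$\Big|\sum_{z\in\mathbb F_d}(-1)^{\operatorname{Tr}f(z)}\Big|\le(j-1)\sqrt d .$$
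The difference of two distinct polynomials in our family has odd degree at most $2m+1$. So for $d>4m^2$ the vectors are distinct, with $b=4m^2$ and $s=d^{m+1}$.

In both cases, the first and last terms of (11) tend to zero. □

## C Scope and Relation to Existing Bounds

**Provenance of each result.** Capacity, the ghost law and the regression model come from [1]. Theorem 4.1 applies the change-of-measure argument of [12] to the design mass along the query.

Lemma B.1 is the standard Christoffel-function form of the dimension count in [6, 7]. The monotonicity in (5) appears in [16]. The corrected predictor in Lemma B.7 has the debiasing form used in [13], and (6) is the exchangeability argument of [14].

In Theorem 4.4(i), growth linear in $m$ parallels Alon's rank bound [7]. Combining Chebyshev polynomials with a dimension count follows Barvinok [15]. The vector families in part (ii) are the classical Kerdock and dual BCH codes.

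To our knowledge, the new results are Proposition 5.1, the exact worst-case gain $v(c)$ and its approximation with polynomial stores, and the threshold at $n/k\asymp d$.
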